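# Sharp rates in Sobolev norms for Monte Carlo methods in box-constrained elliptic control under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo solutions of linear-quadratic control problems for random elliptic PDEs converge at the rate $n^{-1/2}$ in $L^2$. For bounded data and constant control bounds enclosing zero, we determine how much of this rate survives in stronger norms. If the coefficients are $\tau$-Hölder in space, $0\le\tau\le1$, the worst-case $H^s$-error over a sufficiently large ball of data has the exact order $n^{-1/2+s/(2+2\tau)}$ for $0\le s\le1$. No estimator based on $n$ independent samples has a better order. For merely continuous coefficients there is no rate in $H^1_0$: every consistent sequence of positive quadrature rules for the uniform distribution on an interval converges arbitrarily slowly for some problem that is analytic in the parameter. For Lipschitz coefficients and a regular free boundary we prove a limit theorem for the $H_0^1$-error with normalization $n^{1/4}$.

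*Keywords:* random elliptic PDE, control constraints, Monte Carlo, minimax lower bound, limit theorem

## 1. Introduction

Sampling reduces an optimization problem with a random PDE to one with finitely many PDEs. For linear-quadratic elliptic control, Römisch and Surowiec [12, 13] showed that the resulting solutions have mean error $O(n^{-1/2})$ in $H=L^2(D)$, provided the data have $k>d/2$ bounded derivatives in the $d$-dimensional parameter. Their analysis builds on the stability theory in [6]. Milz [10] obtained this rate and exponential tail bounds without smoothness in the parameter. Finite element errors are included in [11], and quasi-Monte Carlo methods are studied in [5].

To our knowledge, the available sampling error bounds for constrained problems measure the control in $H$. However, as observed in [13], box-constrained solutions belong to $V=H_0^1(D)$, and the computations there discretize them in that space. We therefore ask how far the norm in the $n^{-1/2}$ estimate can be strengthened.

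We assume bounded data and constant bounds $z_-<0<z_+$, and obtain three results.

1. **Exact rates** (Theorems 6 and 10). Let the coefficients have the spatial modulus of continuity $\omega$, and define $\ell_n$ by $\ell_n\omega(\ell_n)=n^{-1/2}$. Over a sufficiently large ball of data, the worst-case $H^s$-error is of order $\omega(\ell_n)\ell_n^{1-s}$ for $0\le s\le1$. This is also the minimax order among all estimators that see the distribution only through the sample. In particular, the rate $n^{-1/2}$ fails for every $s>0$.

2. **No rate in $V$** (Theorem 11). For continuous coefficients, convergence in $V$ can be arbitrarily slow, even with one uniformly distributed parameter, analytic dependence on it and strict complementarity. This applies to Monte Carlo and to every consistent sequence of positive quadrature rules, with a problem that depends on the sequence. Gauss rules then converge faster than geometrically in $H$ and arbitrarily slowly in $V$.

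3. **A limit theorem** (Theorem 7). For Lipschitz coefficients and a regular free boundary, $\sqrt n$ times the *squared* $V$-error converges in distribution to an integral over the free boundary.

The optimal control is a truncation of the rescaled mean adjoint state. Its $V$-error is essentially the Dirichlet energy of that mean on the set where the active set is misidentified. A solution of an elliptic equation has little energy near a level set. An average of solutions of *different* equations can have a great deal.

Several ideas have precedents. Truncation is continuous on $V$ by Marcus and Mizel [8], and estimating energy between two levels with truncated test functions is classical [3]. Babuška and Osborn [2] used layered coefficients to make finite element convergence arbitrarily slow. Thin strips along a boundary also govern the asymptotics of level set estimators [9]. The linearization in Theorem 7 is a delta method argument in the sense of [14]; see [1] for limit theorems for sampled controls in problems with uncertain dynamics.

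Sections 2 and 3 contain the setting and a stability estimate in $V$. Section 4 applies it to Monte Carlo methods. Section 5 constructs the problems used for the lower bounds in Section 6, and Section 7 illustrates the limit theorem.

## 2. PDE constrained optimization under uncertainty

Let $D\subset\mathbb R^m$ be a bounded Lipschitz domain, $H=L^2(D)$, and $V=H_0^1(D)$ with $\|v\|_V=\|\nabla v\|_H$. Using the Dirichlet Laplacian, put $\|z\|_s=\|(-\Delta)^{s/2}z\|_H$ for $|s|\le1$. This is the Sobolev scale through $V^\star$, $H$ and $V$. Hölder's inequality in the eigenbasis gives, for $0\le s\le1$,

$$\|z\|_{\pm s}\le\|z\|_0^{1-s}\|z\|_{\pm1}^s,\qquad |(z,\zeta)_H|\le\|z\|_s\|\zeta\|_{-s}.\tag{1}$$

Fix $\alpha>0$, $0<\gamma<L$ and $z_-<0<z_+$. A *problem* consists of a metric space $\Xi$, a target $\tilde u$, and measurable functions $g$ and $b$ on $D\times\Xi$. Here $b(x,\xi)$ is a symmetric matrix with eigenvalues in $[\gamma,L]$. Let $A(\xi)=-\operatorname{div}(b(\cdot,\xi)\nabla\,\cdot):V\to V^\star$ and $T(\xi)=A(\xi)^{-1}$. For a Borel probability measure $Q$ on $\Xi$, we denote by $z(Q)$ the unique solution of

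$$\min\Big\{\frac12\int_\Xi\|T(\xi)(z+g(\xi))-\tilde u\|_H^2\,dQ(\xi)+\frac\alpha2\|z\|_H^2:\ z\in H,\ z_-\le z\le z_+\Big\}.$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:(0,1]\to(0,1]$ with $\omega(1)=1$. Then $\omega(t)/t$ is nonincreasing and $\omega(t)\ge t$. The class $\mathcal C(\omega,M)$ consists of the problems with $|\tilde u|\le M$, $|g|\le M$ and

$$|b(x,\xi)-b(x',\xi)|\le M\omega(|x-x'|)\qquad(0<|x-x'|\le1,\ \xi\in\Xi).$$

The choice $\omega\equiv1$, $M\ge L$ admits all measurable coefficients. No regularity in $\xi$ is required. Unless stated otherwise, the constants $c,C>0$ depend only on $D,\alpha,\gamma,L,z_\pm$ and $M$.

**Proposition 1** (De Giorgi, Nash, Stampacchia; see [4, Theorems 8.16 and 8.29]). *Let $p=\max\{2,m\}$. There are $\beta,C>0$, depending only on $D,\gamma,L$, such that $T(\xi)f$ vanishes on $\partial D$ and $\|T(\xi)f\|_{C^\beta(\bar D)}\le C\|f\|_{L^p}$ for all $\xi\in\Xi$ and $f\in L^p(D)$.*

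Let $\Pi y=\min\{z_+,\max\{z_-,y\}\}$ and

$$y(z,\xi)=\alpha^{-1}T(\xi)\big(\tilde u-T(\xi)(z+g(\xi))\big),\qquad S_Q=\alpha^{-1}\int_\Xi T(\xi)^2\,dQ(\xi).$$

The gradient of the integrand with respect to $z$ is $\alpha(z-y(z,\xi))$. Hence $z(Q)$ is characterized by

$$z(Q)=\Pi y(Q),\qquad y(Q):=\int_\Xi y(z(Q),\xi)\,dQ(\xi).\tag{2}$$

By Proposition 1,

$$\|y(Q)\|_V+\|y(Q)\|_{C^\beta(\bar D)}\le C.\tag{3}$$

Since $y(Q)$ vanishes on $\partial D$, there is a compact set $K\subset D$, the same for the whole class and all $Q$, outside of which $z_-<y(Q)<z_+$.

For a reference measure $P$ we have

$$y(Q)-y(P)=w(Q)-S_Q\big(z(Q)-z(P)\big),\qquad w(Q):=\int_\Xi y(z(P),\xi)\,d(Q-P)(\xi).\tag{4}$$

The first inequality of the next lemma is the estimate in [10, Lemma 6].

**Lemma 2.** *Let $y,y',w\in V\cap L^\infty(D)$, $e=y'-y$ and $\delta=\Pi y'-\Pi y$. Assume $e=w-S_Q\delta$. Then*

$$\|\delta\|_H\le\|w\|_H,\qquad\|e\|_V\le C\|w\|_V,\qquad\|e\|_\infty\le C\|w\|_\infty.$$

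*If $w$ vanishes outside a ball of radius $3R$, then $\|e-w\|_\infty\le C_1R^{m/p}\|w\|_\infty$. These constants do not depend on $M$.*

*Proof.* Pointwise, $\delta^2\le e\delta$ and $|\delta|\le|e|$. As $S_Q$ is positive semidefinite, $\|\delta\|_H^2\le(e,\delta)_H\le(w,\delta)_H$. The second inequality follows because $S_Q:H\to V$ is uniformly bounded. By Proposition 1,

$$\|e-w\|_\infty\le C\|\delta\|_{L^p}\le C\|w\|_H^{2/p}\|e\|_\infty^{1-2/p}.$$

Young's inequality gives $\|e\|_\infty\le C\|w\|_\infty$. For the last claim, insert this and $\|w\|_H\le CR^{m/2}\|w\|_\infty$ into the display. ∎

Thus the untruncated function $y(Q)$ is Lipschitz stable in $V$. Any loss is caused by $\Pi$.

## 3. Quantitative stability in the energy norm

For $y,y'\in V$ and $e=y'-y$, define

$$O_\pm(y)=\{\pm(y-z_\pm)>0\},\qquad\Sigma_\pm=O_\pm(y)\,\triangle\,O_\pm(y'),\qquad X_\pm=\|\nabla y\|_{L^2(\Sigma_\pm)},$$

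$$\phi_\pm=\big|\max\{\pm(y'-z_\pm),0\}-\max\{\pm(y-z_\pm),0\}\big|.$$

**Lemma 3.** *We have $\phi_\pm\in V$, $0\le\phi_\pm\le|e|$ and*

$$\nabla\phi_\pm=\pm\mathbb 1_{\Sigma_\pm}\nabla y+\mathbb 1_{O_\pm(y')}\nabla|e|.\tag{5}$$

*Moreover, $\|\Pi y'-\Pi y\|_V\le X_++X_-+\|e\|_V$. If $\|e\|_\infty<z_+-z_-$, then*

$$\Big|\,\|\Pi y'-\Pi y\|_V-(X_+^2+X_-^2)^{1/2}\Big|\le\|e\|_V.\tag{6}$$

*Proof.* The function $\phi_+$ equals

- $|e|$ where $y,y'>z_+$;
- $y+|e|-z_+$ where $y'>z_+\ge y$;
- $y-z_+$ where $y>z_+\ge y'$;
- zero elsewhere.

Gradients of Sobolev functions agree a.e. on the set where the functions agree. This proves (5) for $\phi_+$, and $\phi_-$ is treated by changing signs. With $O=O_+\cup O_-$,

$$\nabla(\Pi y'-\Pi y)=(\mathbb 1_{O(y)}-\mathbb 1_{O(y')})\nabla y+(1-\mathbb 1_{O(y')})\nabla e.$$

The first factor has absolute value at most $\mathbb 1_{\Sigma_+}+\mathbb 1_{\Sigma_-}$. If $\|e\|_\infty<z_+-z_-$, the sets $\Sigma_\pm$ are disjoint and equality holds. ∎

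**Lemma 4.** *For a problem in $\mathcal C(\omega,M)$, $0<t\le1$, and every $\phi\in V$ vanishing outside $K$,*

$$|(y(P),\phi)_V|\le C\omega(t)\big(\|\phi\|_V+t^{-1}\|\phi\|_H\big).$$

*Proof.* We use Nirenberg's translation method. Choose $\eta\in C_c^\infty(D)$ with $\eta=1$ on $K$, and $t_0\in(0,1]$ with $2t_0<\operatorname{dist}(\operatorname{supp}\eta,\partial D)$. For $t\ge t_0$ the claim follows from (3), so let $t<t_0$.

The function $y_\xi=y(z(P),\xi)$ solves $A(\xi)y_\xi=f$ with $\|f\|_\infty\le C$. For $|h|\le t_0$, put $y^h=y_\xi(\cdot+h)-y_\xi$. If $\varphi\in V$ is supported in $\operatorname{supp}\eta$, then

$$\int b(\cdot+h,\xi)\nabla y^h\cdot\nabla\varphi=\int f\,\big(\varphi(\cdot-h)-\varphi\big)-\int\big(b(\cdot+h,\xi)-b(\cdot,\xi)\big)\nabla y_\xi\cdot\nabla\varphi.$$

The right-hand side is at most $C\omega(|h|)\|\varphi\|_V$. Taking $\varphi=\eta^2y^h$ and using $\|y^h\|_{L^2(\operatorname{supp}\eta)}\le C|h|$, we obtain $\|\nabla y^h\|_{L^2(K)}\le C\omega(|h|)$. Integration over $\xi$ yields

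$$\|\nabla y(P)(\cdot+h)-\nabla y(P)\|_{L^2(K)}\le C\omega(|h|).\tag{7}$$

Let $\sigma$ be a standard mollification of $\nabla y(P)$ at scale $t$. By (7),

$$\|\sigma-\nabla y(P)\|_{L^2(K)}\le C\omega(t),\qquad\|\operatorname{div}\sigma\|_{L^2(K)}\le C\omega(t)/t.$$

Now write $(y(P),\phi)_V=\int(\nabla y(P)-\sigma)\cdot\nabla\phi-\int\phi\operatorname{div}\sigma$. ∎

**Theorem 5.** *Consider a problem in $\mathcal C(\omega,M)$ and probability measures $P,Q$.*

*(a) For $0<t\le1$,*

$$\|z(Q)-z(P)\|_V^2\le C\Big(\omega(t)^2+\frac{\omega(t)}t\|w(Q)\|_V\Big).$$

*(b) If $b$ does not depend on $\xi$, then $\|z(Q)-z(P)\|_V^2\le C\|w(Q)\|_V$, even for $\omega\equiv1$.*

*(c) If $\|w(Q_n)\|_V\to0$, then $z(Q_n)\to z(P)$ in $V$.*

*Proof.* Take $y=y(P)$, $y'=y(Q)$ and $\varepsilon=\|e\|_V$. By (3), (4) and Lemma 2, $\varepsilon\le C\min\{1,\|w(Q)\|_V\}$. The functions $\phi_\pm$ vanish outside $K$ and satisfy $\|\phi_\pm\|_H\le C\varepsilon$ and $\|\phi_\pm\|_V\le X_\pm+\varepsilon$.

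(a) Multiplying (5) by $\nabla y$ and integrating gives

$$X_\pm^2=\pm(y,\phi_\pm)_V\mp\int_{O_\pm(y')}\nabla y\cdot\nabla|e|.\tag{8}$$

Lemma 4 implies $X_\pm^2\le C\omega(t)(X_\pm+\varepsilon/t)+C\varepsilon$. Since $\omega(t)/t\ge1$, it follows that $X_\pm^2\le C(\omega(t)^2+\varepsilon\,\omega(t)/t)$. Lemma 3 finishes the proof.

(b) Here $y$ itself solves $Ay=f$ with $\|f\|_\infty\le C$. Multiplying (5) by $b\nabla y$ and integrating gives $\gamma X_\pm^2\le|(f,\phi_\pm)_H|+C\varepsilon\le C\varepsilon$.

(c) Every subsequence has a further subsequence along which $e\to0$ a.e. Then $\mathbb 1_{\Sigma_\pm}\to0$ a.e. outside $\{y=z_\pm\}$, and $\nabla y=0$ a.e. on that set. Dominated convergence gives $X_\pm\to0$. ∎

## 4. Monte Carlo approximations

Let $\xi_1,\xi_2,\dots$ be independent with distribution $P$, and let $P_n=\frac1n\sum_{i=1}^n\delta_{\xi_i}$. Define $\ell_n\in(0,1]$ and $r_n(s)$ by

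$$\ell_n\,\omega(\ell_n)=n^{-1/2},\qquad r_n(s)=\omega(\ell_n)\,\ell_n^{1-s}.$$

For $\omega(t)=t^\tau$ with $0\le\tau\le1$, this gives $r_n(s)=n^{-\frac12+\frac s{2+2\tau}}$.

**Theorem 6.** *For every problem in $\mathcal C(\omega,M)$, every $P$ and $0\le s\le1$,*

$$\big(\mathbb E\|z(P_n)-z(P)\|_s^2\big)^{1/2}\le C\,r_n(s).$$

*Moreover, $z(P_n)\to z(P)$ in $V$ almost surely.*

*Proof.* The element $w(P_n)$ is an average of independent, bounded, centered $V$-valued variables. Hence $\mathbb E\|w(P_n)\|_V^2\le C/n$, and $w(P_n)\to0$ almost surely. Lemma 2 gives the case $s=0$, and Theorem 5(a) with $t=\ell_n$ gives $s=1$. The other cases follow from (1) and Hölder's inequality. The last claim follows from Theorem 5(c). ∎

Now let $\omega(t)=t$ and $y=y(P)$. Then $y\in H^2_{\rm loc}(D)$ by (7). Also $y\in C^1(D)$, by the interior estimate [4, Theorem 8.32], which is uniform in $\xi$. Put

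$$\Gamma=\{y=z_-\}\cup\{y=z_+\},\qquad I=\{z_-<y<z_+\}.$$

The operator $\mathrm{id}+S_P\mathbb 1_I$ is a compact perturbation of the identity on $V$. If it annihilates $e$, then pairing with $\mathbb 1_Ie$ gives $\mathbb 1_Ie=0$, and hence $e=0$. It is therefore invertible.

**Theorem 7.** *Let $\omega(t)=t$ and assume $\nabla y\ne0$ on $\Gamma$. Let $W$ be the centered Gaussian element of $V$ with the covariance of $y(z(P),\xi_1)$, and let $G=(\mathrm{id}+S_P\mathbb 1_I)^{-1}W$. Then*

$$\sqrt n\,\|z(P_n)-z(P)\|_V^2\ \xrightarrow{\ d\ }\ \int_\Gamma|G|\,|\nabla y|\,d\mathcal H^{m-1},$$

*and the means converge as well. The limit is almost surely positive unless the trace of $G$ on $\Gamma$ vanishes almost surely.*

*Proof.* Write $e_n=y(P_n)-y$, $\delta_n=z(P_n)-z(P)$ and $\rho_n=\delta_n-\mathbb 1_Ie_n$. By (4),

$$(\mathrm{id}+S_P\mathbb 1_I)e_n=w(P_n)-(S_{P_n}-S_P)\delta_n-S_P\rho_n.\tag{9}$$

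By Lemma 2, $\sqrt n\|e_n\|_V$ is bounded in probability and $\|e_n\|_V\to0$ almost surely. By (3), also $\|e_n\|_\infty\to0$ almost surely.

We have $|\rho_n|\le|e_n|$, and $\rho_n$ vanishes wherever $y$ is farther than $\|e_n\|_\infty$ from both bounds. The measure of the remaining set tends to $|\Gamma|=0$. Since $V$ embeds into some $L^r$ with $r>2$, Hölder's inequality shows that $\sqrt n\|\rho_n\|_H\to0$ in probability.

The operators $S_{P_n}:V^\star\to V$ are uniformly bounded. Almost surely they converge to $S_P$ on a countable dense set, by the law of large numbers. As $H$ embeds compactly into $V^\star$, it follows that $\|S_{P_n}-S_P\|_{H\to V}\to0$. Thus (9) and the central limit theorem in Hilbert space give $\sqrt n\,e_n\xrightarrow{d}G$ in $V$.

By Skorokhod's representation theorem we may assume that this convergence is almost sure. Apply Lemma 3 with $y'=y+e_n$. Again $e_n\to0$ uniformly, and so

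- $\mathbb 1_{O_\pm(y')}\to\mathbb 1_{O_\pm(y)}$ a.e.;
- $\sqrt n\,\phi_\pm\to\mathbb 1_{O_\pm(y)}|G|$ in $H$;
- $\sqrt n\,|e_n|\to|G|$ weakly in $V$.

In (8) we have $(y,\phi_\pm)_V=-\int_K\phi_\pm\Delta y$. Therefore

$$\sqrt n\,X_\pm^2\to\mp\int_{O_\pm(y)}\operatorname{div}(|G|\nabla y)=\int_{\{y=z_\pm\}}|G|\,|\nabla y|\,d\mathcal H^{m-1}.$$

The last step is the divergence theorem on the $C^1$ set $O_\pm(y)$, whose outer normal is $\mp\nabla y/|\nabla y|$. Since $n^{1/4}\|e_n\|_V\to0$, the limit theorem follows from (6).

Theorem 5(a) with $t=n^{-1/4}$ bounds $\sqrt n\|\delta_n\|_V^2$ by $C(1+\sqrt n\|w(P_n)\|_V)$. This is bounded in mean square, so the means converge. Finally, the trace of $G$ is a centered Gaussian element of $L^2(\Gamma)$, which vanishes with probability zero or one. ∎

## 5. Layered problems

From now on, $\Xi=[-1,1]$ and $P$ is the uniform distribution. We write $Q\varphi=\int\varphi\,dQ$ and assume $0\in D$. We construct problems whose mean adjoint state oscillates in a prescribed way around the upper bound.

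**Fixed ingredients.** Choose radial functions $\chi_0,q_0\in C_c^\infty(B_3(0))$ with the following properties:

- $0\le\chi_0\le1$, and $\chi_0=1$ exactly on $\{1\le|x|\le2\}$;
- $q_0(x)=1+\int_1^{|x|}t^{1-m}dt$ on that annulus.

Fix $R\le1$ so small that $\overline{B_{3R}(0)}\subset D$ and

$$C_1R^{m/p}(\|q_0\|_\infty+1)\le\tfrac14.\tag{10}$$

Put $\chi=\chi_0(\cdot/R)$, $q=q_0(\cdot/R)$ and $J=\{R\le|x|\le2R\}$. Radial functions are identified with functions of $r=|x|$. On $J$ we have $\chi=1$, $q\ge1$, $\Delta q=0$ and $q'\ge2^{1-m}/R$.

Let $\theta_0\in C^\infty(\mathbb R)$ be positive on $(0,\frac12)$ and zero elsewhere, with $|\theta_0|,|\theta_0'|,|\theta_0''|\le1$. Put $\theta(t)=\theta_0(t-\frac12)-\theta_0(t)$.

**Layers.** Divide $[R,2R]$ into finitely or countably many consecutive *layers* of lengths $\lambda_jR$, where $\sum_j\lambda_j=1$. Divide the $j$th layer into $N_j$ *cells* of length $h_j=\lambda_jR/N_j$, and choose $0<a_j\le\omega(h_j)$. On a cell $[r_0,r_0+h_j]$ set

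$$v(r)=\kappa\,a_jh_j\,\theta\Big(\frac{r-r_0}{h_j}\Big),$$

and let $v=0$ outside the cells. The number $\kappa>0$ is fixed below. We also use the word layer for the corresponding shell in $J$.

**Data.** Let $\nu$ be an analytic function on $\Xi$ with $|\nu|\le1$ and $P\nu=0$, and let $b_0=(\gamma+L)/2$. We use the scalar coefficient

$$b(x,\xi)=\frac{b_0}{1+3\xi\,v'(r)/q'(r)}\quad(x\in J),\qquad b(x,\xi)=b_0\quad(x\notin J).$$

Since $|v'|\le\kappa$, we can fix $\kappa<\min\{\frac14,z_+\}$, independently of the layers, so that $\gamma\le b\le L$. Finally, put

$$z^*=\Pi(z_+\chi+v),\qquad\tilde u=-\alpha b_0z_+\Delta\chi,\qquad g=-\alpha b_0^2\,\Delta^2\big(\nu(\xi)\chi+\xi q\big)-z^*.$$

The functions $b$ and $g$ are analytic in $\xi$, and each of their $\xi$-derivatives is bounded on $D\times\Xi$. So these problems satisfy the hypotheses of the main theorem of [12, 13] with $d=1$ and every $k$.

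**Lemma 8.** *There is $M_0$, depending only on $D,\alpha,\gamma,L,z_\pm$, such that every layered problem belongs to $\mathcal C(\omega,M_0)$. Its solution is $z(P)=z^*$, and*

$$y(P)=z_+\chi+v,\qquad w(Q)=(Q\nu)\chi+(Q\xi)\,q+(3Q\xi^2-1)\,v.\tag{11}$$

*Strict complementarity holds, that is, the sets $\{y(P)=z_\pm\}$ have measure zero.*

*Proof.* If $r\neq r'$ lie in one cell of layer $j$, then

$$|v'(r)-v'(r')|\le\kappa\,\omega(h_j)|r-r'|/h_j\le\kappa\,\omega(|r-r'|).$$

As $v'$ vanishes at the endpoints of all cells, the same bound holds with $2\kappa$ whenever $0<|r-r'|\le1$. The function $1/q'$ is Lipschitz on $J$, and $t\le\omega(t)$. This gives the required modulus for $b$. The bounds on $\tilde u$ and $g$ are clear.

The function $u_\xi=\alpha b_0\Delta(\nu(\xi)\chi+\xi q)$ vanishes on $J$, and $b=b_0$ outside $J$. Hence $A(\xi)u_\xi=-b_0\Delta u_\xi=z^*+g(\xi)$. Next consider

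$$y_\xi=(z_++\nu(\xi))\chi+\xi q+3\xi^2v.$$

On $J$ we have $b\,y_\xi'=b\,\xi(q'+3\xi v')=b_0\xi q'$. Consequently,

$$b\nabla y_\xi=b_0\nabla\big((z_++\nu(\xi))\chi+\xi q\big)\quad\text{a.e. in }D.$$

Thus $\alpha A(\xi)y_\xi=\tilde u-u_\xi$, which means $y(z^*,\xi)=y_\xi$. The $P$-mean of $y_\xi$ is $z_+\chi+v$. So (2) holds for $z^*$, and (11) follows.

Outside $J$ we have $0\le y(P)<z_+$. On $J$ we have $y(P)=z_++v>0$, and $v$ vanishes only on countably many spheres. ∎

In the rest of the paper, $M=M_0$ in all constants.

**Lemma 9.** *Let $\nu=0$. Suppose that $h_j\le\ell_n$ and*

$$Q\xi\ge n^{-1/2}\ge|3Q\xi^2-1|.\tag{12}$$

*Then $\|z(Q)-z(P)\|_s\ge c\,\lambda_j^{1/2}a_jh_j^{1-s}$ for $0\le s\le1$.*

*Proof.* By (11) and $|v|\le\frac14$, we have $w(Q)\ge\frac34Q\xi$ on $J$ and $\|w(Q)\|_\infty\le(\|q_0\|_\infty+1)Q\xi$. Moreover, $w(Q)$ vanishes outside $B_{3R}(0)$. Lemma 2 and (10) give

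$$y(Q)\ge z_++v+\tfrac12n^{-1/2}\quad\text{on }J.$$

On layer $j$ we have $|v|\le\kappa\,\omega(h_j)h_j\le\frac14n^{-1/2}$. Hence $z(Q)=z_+$ on the whole layer, and there $z(Q)-z(P)=\max\{-v,0\}$.

Let $v_j$ equal $\max\{-v,0\}$ on layer $j$ and zero elsewhere. It is a finite sum of rescaled copies of $\theta_0$, so $v_j\in C_c^\infty(D)$. Polar coordinates give

$$\|v_j\|_V\ge c\,\lambda_j^{1/2}a_j,\qquad\|\Delta v_j\|_H\le C\lambda_j^{1/2}a_j/h_j\le C\|v_j\|_V/h_j.$$

Since $\|\Delta v_j\|_{-1}=\|v_j\|_V$, we conclude from (1) that

$$\|v_j\|_V^2=\big(z(Q)-z(P),-\Delta v_j\big)_H\le C\|z(Q)-z(P)\|_s\,\|v_j\|_V\,h_j^{s-1}.$$

Dividing by $\|v_j\|_V$ proves the claim. ∎

## 6. Main results

For $n\ge9$, let $P^{(n)}$ have the density $1+3n^{-1/2}\xi$ with respect to $P$. An *estimator* is any measurable map $\hat z:\Xi^n\to H$. It may depend on $b$, $g$ and $\tilde u$.

**Theorem 10.** *There are $c>0$ and $n_0$, depending only on $D,\alpha,\gamma,L,z_\pm$, with the following properties for every modulus $\omega$.*

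*(a) For each $n\ge n_0$ there is a layered problem in $\mathcal C(\omega,M_0)$ such that, for all $0\le s\le1$,*

$$\mathbb P\big(\|z(P_n)-z(P)\|_s\ge c\,r_n(s)\big)\ge c,\tag{13}$$

*and every estimator satisfies*

$$\max_{Q\in\{P,P^{(n)}\}}Q^{\otimes n}\big(\|\hat z-z(Q)\|_s\ge c\,r_n(s)\big)\ge c.\tag{14}$$

*(b) There is a single layered problem in $\mathcal C(\omega,M_0)$ for which (13) and (14) hold for all $n\ge n_0$ and $0\le s\le1$, with $r_n(s)$ replaced by $r_n(s)/\log n$.*

*Proof.* Take $\nu=0$ and $a_j=\omega(h_j)$. We first show that (13) and (14) hold with $\lambda_j^{1/2}a_jh_j^{1-s}$ in place of $r_n(s)$, whenever $h_j\le\ell_n$.

The vector $(\xi_1,3\xi_1^2-1)$ is centered and has a nonsingular covariance matrix. By the central limit theorem, the probability that $Q=P_n$ satisfies (12) has a positive limit. Lemma 9 then gives (13).

The measure $Q=P^{(n)}$ also satisfies (12), so Lemma 9 separates $z(P^{(n)})$ from $z(P)$. The Kullback–Leibler divergence between the $n$-fold products is at most $n\int(3n^{-1/2}\xi)^2dP=3$. By Le Cam's two-point bound [15, Theorem 2.2], every test between the two measures errs with probability at least $e^{-3}/4$ under one of them. An estimator whose error is less than half the separation identifies the measure. This gives (14).

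For (a), use one layer with $N_1=\lceil R/\ell_n\rceil$ cells. Then $R\ell_n/2\le h_1\le\ell_n$. By concavity of $\omega$, we get $a_1h_1^{1-s}\ge c\,r_n(s)$.

For (b), take $\lambda_j=1/(j(j+1))$ and $N_j=\lceil2^j\lambda_j\rceil$. Since $2^j\lambda_j\ge\frac23$,

$$\tfrac25R\,2^{-j}\le h_j\le R\,2^{-j}.$$

Given $n$, let $j\ge1$ be the least index with $2^{-j}\le\ell_n$. Then $R\ell_n/5\le h_j\le\ell_n$. Also $j\le1+\frac12\log_2n$, because $\ell_n\ge n^{-1/2}$. Hence $\lambda_j^{1/2}a_jh_j^{1-s}\ge c\,r_n(s)/\log n$. ∎

Theorems 6 and 10 show that $r_n(s)$ is the exact worst-case order on $\mathcal C(\omega,M)$ for every $M\ge M_0$, and that Monte Carlo attains the minimax order. For $s>0$, part (b) provides a fixed problem on which the rate $n^{-1/2}$ fails.

Quadrature rules exploit knowledge of $P$ and are not subject to (14). Nevertheless, they have no rate in $V$ either.

**Theorem 11.** *Let $(Q_n)$ be finitely supported, possibly random, probability measures on $[-1,1]$ that converge weakly to $P$ almost surely. Let $(\eta_n)$ be any positive sequence tending to zero. Then there is a layered problem with a continuous coefficient $b$ such that, almost surely, $z(Q_n)\to z(P)$ in $V$ and*

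$$\|z(Q_n)-z(P)\|_V\ge\eta_n\qquad\text{for all sufficiently large }n.$$

*Proof.* **Step 1: a function that no rule integrates exactly.** For $Q\ne P$, the entire function $k\mapsto\int e^{k\xi}d(Q-P)$ is not identically zero, so it has countably many zeros. By Fubini's theorem there is $k\in(0,1)$ such that

$$\nu_0(\xi)=\tfrac13\big(e^{k\xi}-k^{-1}\sinh k\big)$$

satisfies $Q_n\nu_0\ne0$ for all $n$, almost surely. Note that $P\nu_0=0$ and $|\nu_0|\le1$. Put

$$d_n=|Q_n\nu_0|+|Q_n\xi|+|3Q_n\xi^2-1|,$$

so that $d_n\to0$ almost surely. By the Borel–Cantelli lemma there are deterministic positive numbers $\varepsilon_n$ and $\bar d_n\to0$ such that, almost surely, for all large $n$,

$$\varepsilon_n\le4^{-n}|Q_n\nu_0|,\qquad d_n\le\bar d_n.\tag{15}$$

Indeed, choose $\varepsilon_n$ so that the first inequality fails with probability at most $2^{-n}$. For the second, choose increasing indices $n_i$ with $\mathbb P(\sup_{n\ge n_i}d_n>1/i)\le2^{-i}$, and set $\bar d_n=1/i$ for $n_i\le n<n_{i+1}$.

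**Step 2: the layers.** Choose integers $1\le j(n)\le n$ that tend to infinity so slowly that

$$2^{3j(n)/2}(\eta_n+\bar d_n)\to0.\tag{16}$$

Take $\omega\equiv1$ and $\lambda_j=a_j=2^{-j}$. Let $C_2$ be the constant in (3) for $\mathcal C(1,M_0)$. Each $j$ equals $j(n)$ for only finitely many $n$. We can therefore choose the $N_j$ so large that

$$C_2\,h_{j(n)}^\beta<\varepsilon_n\qquad(n\in\mathbb N).\tag{17}$$

Since $a_j\to0$, the functions $v'$ and $b$ are continuous. We consider the layered problems with $\nu=t\nu_0$, $0\le t\le1$. They share $b$, $y(P)$ and $z(P)$. Let $y_n^t$ denote $y(Q_n)$ for the problem with parameter $t$.

**Step 3: $y_n^t$ is rarely close to the bound.** By (4) and (11),

$$y_n^t-y_n^{t'}=(t-t')(Q_n\nu_0)\chi-S_{Q_n}\big(\Pi y_n^t-\Pi y_n^{t'}\big).$$

Lemma 2 and (10) give $|y_n^t-y_n^{t'}|\ge\frac34|t-t'|\,|Q_n\nu_0|$ on $J$. Let

$$E_n^t=\{x\in J:|y_n^t(x)-z_+|\le\varepsilon_n\}.$$

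For fixed $x$, the set of $t$ with $x\in E_n^t$ has diameter at most $3\varepsilon_n/|Q_n\nu_0|$. By (15), almost surely,

$$\int_0^1\sum_n2^n|E_n^t|\,dt<\infty.$$

By Fubini's theorem we can fix a deterministic $t$ for which $2^n|E_n^t|\to0$ almost surely.

**Step 4: the energy of the misidentified set.** Let $j=j(n)$. Decompose layer $j$ into radial segments, one for each cell and each direction. Call a segment *good* if it is not contained in $E_n^t$. The other segments fill a set of measure at most $|E_n^t|=o(2^{-j})$. Hence, for large $n$, the good segments fill a set of measure at least $c\,2^{-j}$.

By (3) and (17), the function $y_n^t-z_+$ has a constant strict sign on each good segment. In contrast, $y(P)-z_+=v$ is negative on the first half of the segment and positive on the second. So one of the two halves belongs to the set $\Sigma_+$ of Lemma 3, applied with $y=y(P)$ and $y'=y_n^t$. On either half, the mean of $|v'|^2$ is at least $c\,a_j^2$. Polar coordinates give

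$$X_+^2\ge c\,a_j^2\,2^{-j}=c\,2^{-3j}.$$

Finally, (11) and Lemma 2 bound both $\|y_n^t-y(P)\|_V$ and $\|y_n^t-y(P)\|_\infty$ by $Cd_n$. From (6), (15) and (16) we obtain, almost surely for large $n$,

$$\|z(Q_n)-z(P)\|_V\ge c\,2^{-3j(n)/2}-C\bar d_n\ge\eta_n.$$

Convergence in $V$ follows from Theorem 5(c), since $\|w(Q_n)\|_V\le Cd_n$. ∎

**Remark.** In this construction $\|z(Q_n)-z(P)\|_H\le Cd_n$ by Lemma 2. For the $n$-point Gauss–Legendre rule with $n\ge2$, we have $d_n=|Q_n\nu_0|$. As $\nu_0$ is entire, this decays faster than any geometric sequence. Theorem 5(b) shows that randomness of the coefficient is essential for the slow convergence in $V$.

## 7. Illustrating example

The order $n^{-1/4}$ in Theorem 7 already occurs for the Laplacian. Let $A=-b_0\Delta$. Choose $\bar y,G_0\in C_c^\infty(D)$ such that $z_\pm$ are regular values of $\bar y$. Put $I=\{z_-<\bar y<z_+\}$ and

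$$\tilde u=\alpha A\bar y,\qquad g(\xi)=-\xi\big(\alpha A^2G_0+\mathbb 1_IG_0\big)-\Pi\bar y.$$

Then $y(\Pi\bar y,\xi)=\bar y+\xi(\mathrm{id}+S_P\mathbb 1_I)G_0$. Hence $y(P)=\bar y$ and $G=3^{-1/2}\mathcal N G_0$, where $\mathcal N$ is standard normal. Theorem 7 yields

$$\sqrt n\,\|z(P_n)-z(P)\|_V^2\ \xrightarrow{\ d\ }\ \frac{|\mathcal N|}{\sqrt3}\int_\Gamma|G_0|\,|\nabla\bar y|\,d\mathcal H^{m-1}.$$

Whenever $G_0$ does not vanish identically on $\Gamma$, the $V$-error has exact order $n^{-1/4}$. In particular, $\sqrt n\,(z(P_n)-z(P))$ is then not tight in $V$.

## 8. Conclusions and future work

- For box constraints, $L^2$ is the strongest norm of the scale $\|\cdot\|_s$ in which the solution estimate of [12, 13] holds in general. In stronger norms, the worst-case Monte Carlo rate is set by the regularity of the coefficients in space. Smoothness in the random parameter does not improve it.
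- The exact lower bound in Theorem 10(a) uses a problem that depends on $n$. For a single problem we lose a logarithm.
- The layered problems have a random coefficient and a random right-hand side. We have not determined the rates when only the coefficient is random.
- The numerical example in [13] has coefficients with finitely many fixed jump interfaces. Our upper bounds treat such coefficients as merely measurable, and the exact rate for this subclass remains open.
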